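# Clus-UCB with an Underestimated Width: Regret T over an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Clus-UCB pools the observations of arms whose means are believed to differ by at most a given width. We ask how fast its regret grows when this belief is wrong. For Bernoulli arms with distinct means and arbitrary positive widths, the regret is almost surely logarithmic, and its expectation is never linear. The expectation nevertheless has a sharp transition. It is $O(\log T)$ if the width of the optimal cluster exceeds the distance from that cluster's worst arm to the second best arm overall. If the width is smaller, it is at least $T/(\log T)^C$. When only the optimal cluster is misspecified, the regret generically has order $T$ divided by a power of the $r$-fold iterated logarithm of $T$. The depth $r$ can be read off the instance, and every depth occurs. We also determine the power, except in one explicit configuration, where we bound it on both sides. Finally, replacing $\log n$ by $\log T$ in the index always makes the regret polynomially sublinear, and can reduce it from $T^{1-o(1)}$ to $O(\log T)$.

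## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among arms with unknown mean rewards. Lai and Robbins (1985) showed that a policy which performs well on all instances must sample each suboptimal arm logarithmically often. Known relations between the arms can reduce this cost.

Gore and Chaporkar (2025) study one such relation. The arms are split into clusters, and each cluster has a width that bounds the spread of its means. Their algorithm, Clus-UCB, counts the poor rewards of one arm as evidence against the other arms of its cluster. They observe that their analysis needs only the width of the optimal cluster to be valid, and suggest that the regret may be linear otherwise.

We determine what happens in that case. Two effects compete. A bad arm can hide the best arm only if it is sampled more often than its own index normally permits, so the algorithm tends to correct itself. On the other hand, $M$ excess pulls of a bad arm can hide the best arm for $e^{\Omega(M)}$ rounds. During those rounds a slightly better arm can collect excess pulls, and then take over. Each repetition adds one level to a tower of exponentials, and only the first requires unusual luck.

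### 1.1 Related Work

Clus-UCB extends KL-UCB (Garivier and Cappé, 2011). Its index has the form introduced by Magureanu et al. (2014) for Lipschitz bandits. The guarantees in these works assume a correct model. Ghosh et al. (2017) showed that misspecification can cause linear regret in linear bandits.

The closest analysis of a wrong similarity bound is that of Prevost et al. (2026), who use an index of this form to transfer historical data. They show that a mild underestimate preserves logarithmic regret, while a severe one voids the guarantee. Our logarithmic regime is analogous to theirs. In their setting the shared samples exist before play begins. In ours the algorithm collects them itself, and this feedback produces the iterated logarithms.

Fan and Glynn (2021) computed the polynomial regret tails of KL-UCB, and Panda and Agrawal (2026) extended this study to general reward models. Fan and Glynn also showed that a wrong reward family can give polynomial expected regret. We borrow their mechanism of early bad luck for the good arms. When $q_r\le\beta_c$ for all clusters, our constant $\kappa$ below reduces to their Bernoulli tail exponent for the arm of mean $q_r$.

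Salomon and Audibert (2011) showed that knowing the horizon matters for regret deviations. Compositions of sampling rates and iterated logarithms appear in Gore and Kalyanakrishnan (2026), for local index policies. We know of no earlier result that gives rates of the form found here for a misspecified structured bandit algorithm.

### 1.2 Our Contributions

- We locate the width at which Clus-UCB loses logarithmic expected regret, and show that its regret is never linear.
- We prove lower and upper bounds of the form $T/(\log\cdots\log T)^{\text{constant}}$, with explicit depth and constants.
- We show that no polylogarithmic anytime exploration threshold removes the problem, whereas a threshold tuned to the horizon gives a polynomial improvement.

## 2 Model and Problem Formulation

### 2.1 Stochastic Bandit Framework

There are $K\ge2$ Bernoulli arms with distinct means $\mu_k\in(0,1)$, the largest being $\mu^*$. Before round $n$, arm $k$ has been pulled $t_k(n)$ times, with total reward $S_k(n)$ and empirical mean $\hat\mu_k(n)$. The realized regret is $\sum_k(\mu^*-\mu_k)t_k(T+1)$, and $R(T)$ is its expectation.

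Let $I$ be the Bernoulli KL divergence. Put $I^+(x,y)=I(x,y)$ if $x<y$, and $I^+(x,y)=0$ otherwise. We write
$$\ell(y)=I^+(0,y)=-\log(1-\max(y,0)).$$

### 2.2 The Clus-UCB Index

The arms are partitioned into clusters, and $c^*$ is the cluster of the best arm. The algorithm receives arbitrary widths $\beta_c\in(0,1]$. A cluster *respects its width* if its means differ by at most $\beta_c$. For $k\in c$, let
$$G_k(n,v)=t_k(n)I^+(\hat\mu_k(n),v)+\sum_{j\in c\setminus\{k\}}t_j(n)I^+(\hat\mu_j(n),v-\beta_c),$$
$$U_k(n)=\sup\{v\in[\hat\mu_k(n),1):G_k(n,v)\le f(n)\},$$
with $U_k(n)=\hat\mu_k(n)$ if the set is empty. After pulling each arm once, Clus-UCB pulls an arm of largest index, breaking ties arbitrarily.

Whenever the set is nonempty, this is the index of Gore and Chaporkar. They do not restrict the range of $v$, and give no rule for an empty set. We search above the empirical mean, as Magureanu et al. (2014) do, so that an upper confidence bound never falls below the estimate.

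The *standard threshold* is $f(n)=\log n+a\log\log n$ for $n\ge3$, with $a\ge0$. More generally, we allow any nondecreasing unbounded $f:[0,\infty)\to[1,\infty)$ with $f(2x)/f(x)\to1$. We write $f_j$ and $\log_j$ for the $j$-fold compositions of $f$ and $\log$. Then $f(x)=o(x)$, and $f_j(Cx)\sim f_j(x)$ for every $C>0$.

### 2.3 The Depth of an Instance

A cluster is *above* a level $q$ if it contains a mean larger than $q$. An arm $k\in c$ is a *blocker* at $q$ if $\mu_k\le q-\beta_c$.

Let $q_0$ be the second largest mean. If every cluster above $q_i$ has a blocker at $q_i$, take the largest blocker mean in each of these clusters, and let $q_{i+1}$ be the smallest of these values. Otherwise stop and set $r=i$. We call $r$ the *depth*. With
$$\beta_{\rm crit}=q_0-\min_{k\in c^*}\mu_k,$$
we have $r=0$ exactly when $\beta_{c^*}>\beta_{\rm crit}$.

Let $\mathcal P$ be the nonempty set of clusters above $q_r$ that have no blocker at $q_r$. For $c\in\mathcal P$, let $m_c$ be the number of its means above $q_r$. Let $\mu_c^-$ be its smallest mean, excluding the value $q_r$ if $r\ge1$. Define
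$$\kappa_c'=\frac{\sum_{k\in c:\,\mu_k>q_r}\ell(\mu_k)}{\ell(q_r)+(m_c-1)\ell(q_r-\beta_c)},\qquad \kappa_c''=\frac{\ell(\mu_c^-)}{\ell(q_r-\beta_c)},\qquad \kappa=\sum_{c\in\mathcal P}\min(\kappa_c',\kappa_c''),$$
where division by zero gives $\infty$. Both terms of each minimum exceed 1, so $\kappa>1$.

An instance with $r\ge1$ is *exceptional* if $q_r$ and $q_{r-1}$ are the two smallest means of $c^*$ and $\kappa''_{c^*}<\kappa'_{c^*}$. In that case put $\bar\kappa=\kappa-\kappa''_{c^*}+\kappa'_{c^*}$. Otherwise put $\bar\kappa=\kappa$.

## 3 Lower Bound for Regret

**Theorem 1:** Suppose that $\beta_{c^*}<\beta_{\rm crit}$.

(a) There is a constant $C$ such that $R(T)\ge Te^{-Cf_2(T)}$ for all large $T$.

(b) Suppose also that every suboptimal cluster respects its width, and that no mean in $c^*$ equals $q_i-\beta_{c^*}$ for $0\le i\le r$. Then
$$R(T)\ge T\exp\big(-(\bar\kappa+o(1))f_{r+1}(T)\big).$$

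All proofs are in the Appendix. We note the following.

- **More exploration does little.** If $f(n)\sim A(\log n)^p$ with $A,p>0$, then $f_2(T)=o(\log T)$. The regret is still $T^{1-o(1)}$.
- **Only the bottom level is paid for.** Bad luck keeps the arm of mean $q_r$ in the lead for about $f_r(T)$ rounds. The arms of means $q_{r-1},\dots,q_0$ then take over in turn, each shielded by the pulls of the arms below it.
- **There are two kinds of bad luck.** The term $\kappa_c'$ is the price of a run of zeros on every good arm of $c$. The term $\kappa_c''$ is the price of a longer run on one arm, which then lowers the indices of the whole cluster.

## 4 Upper Bound for Regret

The next result makes no assumption on the validity of any width.

**Theorem 2:** For every $\delta>0$ there are a constant $\Lambda$ and a random variable $D$ such that
$$t_k(n)\le D+\Lambda f(n)$$
for every suboptimal arm $k$ and every $n>K$, and
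$$\mathbb P(D>N)\le\exp\big(-(\kappa-\delta)f_{r+1}(N)\big)\quad\text{for all large }N.$$

Together, the two theorems answer our question.

**Corollary:** Use the standard threshold.

1. For all widths, the realized regret is almost surely $O(\log T)$, and $R(T)=o(T)$.
2. If $\beta_{c^*}>\beta_{\rm crit}$, then $R(T)=O(\log T)$.
3. If $\beta_{c^*}<\beta_{\rm crit}$, then for some $C$ and all large $T$,
$$\frac{T}{(\log T)^{C}}\le R(T)\le\frac{T}{(\log_rT)^{\kappa-o(1)}}.$$
4. Under the hypotheses of Theorem 1(b), $R(T)\ge T/(\log_rT)^{\bar\kappa+o(1)}$. Unless the instance is exceptional, it follows that
$$\boxed{R(T)=\frac{T}{(\log_rT)^{\kappa+o(1)}}.}$$

Two features stand out.

- **The second best arm sets the threshold.** The width of $c^*$ can be underestimated by any amount less than $\mu^*-q_0$ without losing logarithmic regret.
- **There is no intermediate regime.** Away from $\beta_{c^*}=\beta_{\rm crit}$, the regret is never of order $T^\gamma$ with $0<\gamma<1$.

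## 5 Examples and Discussion

Take one cluster with means $0.2,0.4,0.6,0.8$. Its true spread is $0.6$, and $\beta_{\rm crit}=0.4$. The Corollary gives the following rates. Here and below, exponents are rounded and $o(1)$ terms are omitted.

| Width | Depth | Expected regret |
|---|---|---|
| $\beta>0.4$ | 0 | $O(\log T)$ |
| $0.2<\beta<0.4$ | 1 | $T/(\log T)^{13.6}$ |
| $\beta=0.15$ | 2 | $T/(\log\log T)^{9.3}$ |
| $\beta=0.1$ (exceptional) | 2 | between $T/(\log\log T)^{7.0}$ and $T/(\log\log T)^{4.8}$ |

Every depth occurs. Take one cluster of $K\ge3$ arms whose consecutive gaps exceed $\beta$ and whose smallest mean is at most $\beta$. Then $r=K-2$, and the instance is not exceptional.

Figure 8 of Gore and Chaporkar uses the clusters $\{0.3,0.7\}$ and $\{0.1,0.2,0.8\}$. With their widths $(0.4,0.2)$ we get $q_0=0.7$, $q_1=0.2$ and $r=1$. The regret is $T/(\log T)^{14.2}$.

## 6 Tuning the Threshold to the Horizon

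The lower bound exploits the small value of $f(n)$ in early rounds. If the horizon is known, this weakness can be removed.

**Theorem 3:** Let $f$ be the standard threshold, and run Clus-UCB with $f(T)$ in place of $f(n)$ in every round.

(a) For every instance and all widths, $R(T)=O(T^{1-\rho})$ for some instance-dependent $\rho>0$.

(b) Suppose there are three arms, and the second best arm forms one cluster while the other two form $c^*$. If $\beta_{c^*}\ell(\mu^*)>\ell(q_0)$, then $R(T)=O(\log T)$.

For example, take the clusters $\{0.3,0.99\}$ and $\{0.7\}$, both with width $0.3$. The regret is $T/(\log T)^{16.3}$ with $f(n)$, and $O(\log T)$ with $f(T)$.

## 7 Limitations and Future Work

The exact power in the exceptional case remains open, as do the boundary cases excluded in Theorem 1. If suboptimal clusters also violate their widths, we prove the transition and the upper bound, but not that the depth $r$ is attained.

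Our results concern the index of Section 2.2. A version that keeps a two-sided divergence and lets the index fall below the empirical mean is a different algorithm, and may behave worse.

The rates are asymptotic and are driven by rare events. We ran no simulations, and would not expect powers as large as those in Section 5 to be visible at ordinary horizons.

## 8 Conclusion

Clus-UCB recovers from any wrong positive widths with probability one. Below an explicit critical width, however, its recovery time has so heavy a tail that the expected regret is nearly linear. When only the optimal cluster is misspecified, the remaining saving is a power of an iterated logarithm, with one iteration for each step in the chain of blockers.

## A Appendix

### A.1 Preliminaries

We draw an infinite reward sequence for each arm in advance. Statements about indices refer to rounds $n>K$. Let $V(n)=\max_kU_k(n)$ and $\lambda=1/(1-\mu^*)$.

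For a small $\varepsilon>0$, put $\Lambda=\varepsilon^{-2}$. Let $H\ge1$ be the least integer such that, for every arm $k$ and every $t\ge H$, the average of its first $t$ rewards is within $\varepsilon$ of $\mu_k$. By Hoeffding's inequality, $H$ has an exponential tail.

Let $A_0$ be the set of suboptimal arms. For $i\ge1$, let $A_i$ consist of the arms of mean at most $q_i$ in the cluster containing $q_i$. This cluster is above $q_{i-1}$, and $A_i$ is its set of blockers at $q_{i-1}$.

Differentiating $I$ in its second argument gives
$$t_k(n)I^+(\hat\mu_k(n),y)=\int_0^{y}d_k(n,u)\,d\ell(u),\qquad d_k(n,u)=\big(t_k(n)-S_k(n)/u\big)_+,\tag{1}$$
where $d\ell$ vanishes on the negative axis. Hence $I^+(x,\cdot)$ is convex, and it is $\lambda$-Lipschitz up to $\mu^*$. For $y\le\mu^*$, one more sample increases (1) by at most $\ell(y)\le\lambda$.

The integrand in (1) is nondecreasing in $u$, and $\ell$ is convex. So for $y\le v$, $0<v<1$ and $0<\beta\le1$,
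$$I^+(x,y)\le\frac{\ell(y)}{\ell(v)}I^+(x,v),\qquad I^+(x,v-\beta)\le(1-\beta)I^+(x,v).\tag{2}$$

The definition of the index and Pinsker's inequality give, for $0<v<1$,
$$U_k(n)\ge v\iff\hat\mu_k(n)\ge v\ \text{ or }\ G_k(n,v)\le f(n),\tag{3}$$
$$\hat\mu_k(n)\le U_k(n)\le\hat\mu_k(n)+\sqrt{f(n)/(2t_k(n))}.\tag{4}$$

From (4) we obtain the **counting bound**: among the rounds $n\le N$ with $V(n)\ge\mu_k+2\varepsilon$, arm $k$ is pulled at most $H+\Lambda f(N)$ times.

For two arms $j,k$ of the same cluster $c$, (1) gives
$$G_j(n,v)-G_k(n,v)=\int_{v-\beta_c}^{v}\big(d_j(n,u)-d_k(n,u)\big)\,d\ell(u).\tag{5}$$

**Lemma 1:** Let $j,k$ share a cluster, and let $v=V(n)$. If $d_k(n,\cdot)\le d_j(n,\cdot)$ on $(0,v]$, strictly at $v$, then $j$ is not pulled in round $n$.

*Proof.* Strictness implies $\hat\mu_j(n)<v$. If $U_j(n)=v$, then $v<1$ and $G_j(n,v)\le f(n)$. By (5), $G_k(n,v)<f(n)$. Continuity and (3) give $U_k(n)>v$, a contradiction. ∎

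We also use the fact that a random walk with positive drift stays nonnegative forever with positive probability.

### A.2 Proof of Theorem 1(a)

Write $\beta=\beta_{c^*}$. Let $b$ be the worst arm of $c^*$, and let $o$ be the arm of mean $q_0$. Choose $\varepsilon<\min(\mu_b,\beta/3)$ with $\mu_b+\varepsilon<q_0-\varepsilon-\beta$. Set
$$M=\left\lceil\frac{3f(T)}{I(\mu_b+\varepsilon,q_0-\varepsilon-\beta)}\right\rceil,\qquad L=f(M),\qquad \ell_0=\ell(\mu_b-\varepsilon),\qquad z=\lceil2L/\ell_0\rceil.$$
Let $N$ be the first round with $f(N)\ge2K\lambda(z+1)$. Then $N>M$, $f(N)=O(L)$ and $L=o(M)$. Consider the following event.

- The running average of $b$ is always at least $\mu_b-\varepsilon$. After a fixed large number of samples, it is always at most $\mu_b+\varepsilon$.
- Arm $o$ gives $z$ zeros, then $\lceil\lambda z\rceil$ ones, and then rewards whose running average stays at least $q_0-\varepsilon$.
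- Every other arm starts with $\lceil f(N)/\ell_0\rceil+1$ zeros.

This event has probability at least $e^{-O(L)}$, and $L\sim f_2(T)$.

On this event, $V(n)\ge\mu_b-\varepsilon$ always. By (3), an arm that has given only zeros is pulled only if $t_k(n)\ell_0\le f(n)$. Thus $b$ has at least $M/2$ pulls before round $M$, and all arms other than $b,o$ give only zeros through round $N$.

Suppose that $o$ has not finished its run of ones before round $N$. Then $d_o(n,\cdot)\le z$ for $n\le N$. By Lemma 1, the arms of its cluster other than $b,o$ have at most $z+1$ pulls. Arm $b$ contributes nothing to $G_o(n,\mu_b+2\varepsilon)$, so
$$G_o(n,\mu_b+2\varepsilon)\le K\lambda(z+1)\le f(n)\qquad(N/2\le n\le N).$$
By (3) and (4), $b$ is pulled $O(L)$ times in these rounds. So is every other arm, which contradicts $L=o(N)$.

Since $\lambda/(1+\lambda)\ge\mu^*$, it follows that $V(n)\ge\hat\mu_o(n)\ge q_0-\varepsilon$ for $n\ge N$. The best arm $j$ has empirical mean zero at round $N$, and from then on
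$$G_j(n,q_0-\varepsilon)\ge(M/2)\,I(\mu_b+\varepsilon,q_0-\varepsilon-\beta)>f(T).$$
By (3), it is not pulled again through round $T$. It therefore receives $O(L)=o(T)$ pulls, which proves the claim. ∎

### A.3 Proof of Theorem 1(b)

Write $\beta=\beta_{c^*}$ and $q=q_r$. A cluster that respects its width and is above a level has no blocker at that level. Hence only $c^*$ is above $q_i$ for $i<r$, and $q_1,\dots,q_r$ are means in $c^*$.

Let $p$ and $o$ be the arms of means $q$ and $q_0$. If $o\notin c^*$, then $r=1$. Put $g=p$ if $c^*\in\mathcal P$. Otherwise let $g$ be a blocker of $c^*$ at $q$, so that $\mu_g<q-\beta$. Call an arm *high* if its mean exceeds $q$.

We fix a small $\delta>0$, and then $\varepsilon,\eta>0$ small in terms of $\delta$ and the instance. Let $M$ be the least integer with $f(M)\ge(1+\delta)f_{r+1}(T)$, and put $L=f(M)/(1-6\delta)$. Then $f(M)\sim(1+\delta)f_{r+1}(T)$ and $L=o(M)$. All statements below hold for large $T$.

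**Weights.** In each $c\in\mathcal P$ we use one of two assignments.

- *Type 1:* every high arm has weight $w_k=1/(\ell(q)+(m_c-1)\ell(q-\beta_c))$.
- *Type 2:* the arm of mean $\mu_c^-$, called the type 2 arm, has weight $w_k=1/\ell(q-\beta_c)$.

We use type 2 when $\kappa_c''<\kappa_c'$, except in the cluster $c^*$ of an exceptional instance. All other weights are zero. Thus $\sum_kw_k\ell(\mu_k)=\bar\kappa$.

A type 2 arm is never the best arm of its cluster, since that would give $m_c=1$ and $\kappa_c'\le\kappa_c''$. Together with the exception above, this shows that a type 2 arm of $c^*$ has mean below $q_{r-1}$. Hence *all arms of $c^*$ with mean at least $q_{r-1}$ have equal weight*.

Call an arm $j$ of a cluster $c\in\mathcal P$ *held* if it is high or has positive weight. Neither $g$ nor $p$ is held. For a held arm, set
$$\Phi_j=w_j\ell(q)+\ell(q-\beta_c)\sum_{k\in c\setminus\{j\}}w_k.$$
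This exceeds 1 for a type 2 arm, and equals 1 for every other held arm.

If $o\notin c^*$, we now multiply the weights in its cluster, and hence the corresponding $\Phi_j$, by $1-4\delta$. For small $\delta$, type 2 arms still have $\Phi_j\ge1$.

**The event.** Let $\omega_k=w_k+\eta^2$ for $k\in c^*$, and $\omega_k=w_k+\eta$ otherwise. Choose distinct $\gamma_k\in(0,\eta]$, increasing in the following order: $g$, then $p$ if $p\ne g$, then $o$ if $o\notin c^*$, then the remaining arms by increasing mean. Put
$$h_k=\lceil\eta\omega_kL\rceil,\qquad z_k=\lceil(1+\gamma_k)\omega_kL\rceil.$$

Let $\mathcal E$ be the event that each arm $k$ starts with $h_k$ ones followed by $z_k-h_k$ zeros, and that the sum $X_s$ of its next $s$ rewards satisfies
$$X_s\ge s(\mu_k-\varepsilon),\qquad|X_s-s\mu_k|\le Bs^{2/3}\qquad\text{for all }s.$$
For a large constant $B$, these last conditions have a positive probability that does not depend on $T$. For small $\eta$ we therefore have
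$$\mathbb P(\mathcal E)\ge e^{-(\bar\kappa+\delta)L}.\tag{6}$$

We say that arm $k$ *exits* in round $n$ if it is pulled with $t_k(n)=z_k$. In that round $\hat\mu_k(n)<\eta$. On $\mathcal E$ we have $H=O(L)$, and the following facts hold.

**(E1)** We always have $\hat\mu_k\ge h_k/z_k=\eta/(1+\gamma_k)+o(1)$.

**(E2)** For $0<u\le\mu_k-\varepsilon$, we always have $d_k(n,u)\le(z_k-h_k/u)_+$. Hence $t_kI^+(\hat\mu_k,y)\le z_k\ell(y)$ for $y\le\mu_k-\varepsilon$.

Both facts follow directly from the form of the prefix and from $X_s\ge s(\mu_k-\varepsilon)$.

**(E3)** Let $y\le\mu_k-\varepsilon$. From any round in which $t_k>h_k/\eta$ to any later round, $t_kI^+(\hat\mu_k,y)$ rises by at most $\lambda\eta\omega_kL+o(L)$.

Indeed, this quantity is zero once $t_k\ge H$, and by (E1) only $u\ge\eta/3$ contributes to (1). At most $\eta\omega_kL+1$ zeros of the prefix remain. Any stretch of the next $O(L)$ rewards raises $d_k(n,u)$ by at most $O(L^{2/3})$.

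**(E4)** Let $j,k$ share a cluster, with $w_j=w_k$ and $\gamma_k<\gamma_j$. If $j$ exits in round $n$, then
$$G_k(n,\mu_k-\varepsilon)\le G_j(n,\mu_k-\varepsilon)\le f(n).$$

Here $h_j=h_k$ and $z_k<z_j$. By (E2), $d_k\le d_j$ on $(0,\mu_k-\varepsilon]$, strictly above $h_j/z_j$. By (E1), $V(n)>h_j/z_j$. Lemma 1 then forces $V(n)>\mu_k-\varepsilon$, and (3) and (5) give the claim.

From now on we work on $\mathcal E$.

**Step 1: arm $g$ exits first.** Let $N_0=\lceil C_0L\rceil$ for a large constant $C_0$. Since $f(N_0)=o(L)$, (4) shows that an arm with $t_k=z_k$ has index $\eta/(1+\gamma_k)+o(1)$ in rounds up to $N_0$. By (E1), no arm other than $g$ exits in these rounds.

We can therefore choose $C_0$ so that $t_g(N_0)>\max(z_g,H)$ and, if $g\ne p$,
$$t_g(N_0)\,I(\mu_g+\varepsilon,q-\varepsilon-\beta)>L.\tag{7}$$
When $g$ exits, all indices are below $\eta$, and so are all empirical means. Consequently, for every arm $k$ and all $n\ge N_0$,
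$$t_k(n)>h_k/\eta\ge w_kL,\qquad V(n)\ge\mu_g-\varepsilon.\tag{8}$$

**Step 2: arm $p$ takes the lead.** We find $N_1\in[N_0,M/2]$ such that no arm other than $g,p$ exits through round $N_1$, and $V(n)\ge q-\varepsilon$ for $n\ge N_1$. If $g=p$, take $N_1=N_0$.

Otherwise all weights in $c^*$ vanish. By (E4) with $k=p$, and by (7),
$$\text{no arm of }c^*\setminus\{g,p\}\text{ exits while }f(n)\le L.\tag{9}$$
By (3) and (8), an arm outside $c^*$ exits only when
$$f(n)\ge\eta L\,I(\eta,\mu_g-\varepsilon)>5K\lambda\eta^2L.$$

Let $N_1$ be the first round with $f(N_1)\ge4K\lambda\eta^2L$. Then $L=o(N_1)$ and $f(2N_1)<f(M)$, and only $g,p$ can exit through round $N_1$. For $N_1/2\le n\le N_1$, apply (E2) to $g$ and $p$, and use $t_k\le z_k$ for the other arms. This gives
$$G_p(n,\mu_g+2\varepsilon)\le\lambda\sum_{k\in c^*}z_k\le2K\lambda\eta^2L\le f(n).$$
By the counting bound, $g$ has $O(L)$ pulls in this window. So $p$ takes all but $O(L)$ of these rounds. Hence $t_p(N_1)\ge H$, which gives the required bound on $V$.

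**Step 3: arm $p$ is oversampled.** Suppose that a held arm $j\in c$ exits in round $n$, and that no arm of positive weight in $c$ has exited earlier. By (3), (8) and Step 2,
$$f(n)\ge L\Big(w_jI(\eta,q-\varepsilon)+I^+(\eta,q-\varepsilon-\beta_c)\sum_{k\in c\setminus\{j\}}w_k\Big)\ge(\Phi_j-\delta)L.\tag{10}$$
The right side is at least $(1-5\delta)L>f(M)$. Using also (9) when $c^*\notin\mathcal P$, we see that no held or high arm exits through round $M$.

The counting bound applies on $[M/2,M]$ to all arms with mean below $q$. It follows that $t_p(M)\ge M/3$.

Set $e_r=M$. For $i<r$, let $e_i$ be the first round in which an arm of $c^*$ with mean above $q_i$ exits. Then $M<e_{r-1}\le\dots\le e_0$, and $e_0$ is the exit round of the best arm. Our aim is to show $e_0>T$, so we may assume $e_0<\infty$. The next two steps prove that, for some constant $\theta>0$,
$$f(e_i)\ge\theta e_{i+1}\qquad(0\le i<r).\tag{11}$$

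**Step 4: proof of (11) when $o\in c^*$.** We use downward induction. Alongside (11), we prove that for $i\ge1$ the arms of $A_i$ have at least $e_i/3$ pulls in total before round $e_i$. Step 3 gives this for $i=r$.

Let $j$ be the arm that exits in round $e_i$. Apply (E4) with $k$ the arm of mean $q_i$, to get $G_j(e_i,q_i-\varepsilon)\le f(e_i)$. Absorbing arms with fewer than $H$ pulls into the error term,
$$\sum_{k\in A_{i+1}}t_k(e_i)\,I(\mu_k+\varepsilon,q_i-\varepsilon-\beta)\le f(e_i)+O(L).\tag{12}$$
Here $\mu_k+\varepsilon<q_i-\varepsilon-\beta$ for small $\varepsilon$, because no mean in $c^*$ equals $q_i-\beta$. The induction hypothesis and $L=o(M)$ give (11) for this $i$. In particular, $L=o(f(e_i))$.

Now let $i\ge1$. Suppose there are arms outside $c^*$, with largest mean $\mu_{\rm out}$. Then $\mu_{\rm out}<q_i$. Put $v=\mu_{\rm out}+2\varepsilon$. For small $\varepsilon$ there is $\theta'<1$ such that
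$$I^+(\mu_k-\varepsilon,v-\beta)\le\theta' I(\mu_k+\varepsilon,q_i-\varepsilon-\beta)\qquad(k\in A_{i+1}).$$
The arms of $c^*\setminus A_{i+1}$, and those with fewer than $H$ pulls, contribute $O(L)$ to $G_j(n,v)$. By (12),
$$G_j(n,v)\le\theta'f(e_i)+O(L)\le f(n)\qquad(e_i/2\le n\le e_i).$$
By the counting bound, the arms outside $c^*$, if any, receive $o(e_i)$ pulls in this window. The arms of $c^*$ above $q_i$ receive $O(L)$. Thus $A_i$ receives at least $e_i/3$, which completes the induction.

**Step 5: proof of (11) when $o\notin c^*$.** Here $r=1$. Let $c$ be the cluster of $o$, all of whose means are at least $q_0-\beta_c$. We first show that $V(e_0)\ge q_0-2\delta$.

By (E2), in every round,
$$G_o(n,q+2\varepsilon)\le(\Phi_o+\delta)L=(1-3\delta)L.$$
Let $N$ be the first round with $f(N)\ge(1-2\delta)L$. Then $V(n)\ge q+2\varepsilon$ on $[N/2,N]$, and $f(N)<(1-\delta)L$. Let $n_1\le e_0$ be the first round in which a held or high arm $j\ne o$ exits.

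Suppose $n_1>N$. By the counting bound, $o$ takes all but $O(L)$ rounds of $[N/2,N]$. Hence $V(n)\ge\hat\mu_o(n)\ge q_0-\varepsilon$ for all $n>N$, and in particular at $e_0$.

Suppose instead that $n_1\le N$. By (9) and (10), $j$ lies in $c$ and is not a type 2 arm. So $w_j=w_o$, and (E4) gives $G_o(n_1,q_0-\varepsilon)\le f(n_1)$. Since $f(n_1)\ge f(M)$ and $\eta$ is small, (8) and (E3) give
$$G_o(n,q_0-\varepsilon)\le(1+\delta)f(n)\qquad(n\ge n_1).$$
The function $G_o(n,\cdot)$ is convex and vanishes at zero. Therefore $V(n)\ge(q_0-\varepsilon)/(1+\delta)\ge q_0-2\delta$ for all $n\ge n_1$.

In both cases, applying (3) to the best arm gives
$$f(e_0)\ge(M/3)\,I(q+\varepsilon,q_0-2\delta-\beta),$$
where $q+\varepsilon<q_0-2\delta-\beta$ for small $\delta$. This is (11).

**Step 6: conclusion.** Iterating (11) and using $f_j(\theta x)\sim f_j(x)$, we obtain
$$f_{r+1}(e_0)\ge(1-o(1))f(M)>f_{r+1}(T).$$
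Thus $e_0>T$, and on $\mathcal E$ the best arm has $O(L)=o(T)$ pulls through round $T$. Combine this with (6) and let $\delta\downarrow0$. ∎

### A.4 Proofs of Theorem 2 and the Corollary

Define the excess at level $i$ by
$$D_i=\max\Big\{H,\ \sup_{n>K}\max_{k\in A_i}\big(t_k(n)-\Lambda f(n)\big)\Big\},$$
and take $D=D_0$.

Suppose $N\ge H$ and $D_i>N+1$. Take an arm and a round at which the excess is above $N+1$, and consider the last earlier pull of that arm. By (4),
$$\text{some }k\in A_i\text{ is pulled in a round }n>N\text{ with }t_k(n)\ge H\text{ and }V(n)<q_i+2\varepsilon.\tag{13}$$

The following deterministic lemma expresses the self-correction of Clus-UCB. It uses only that $f$ is positive and nondecreasing.

**Lemma 2:** For small $\varepsilon$ there is a constant $C$, independent of $f$, such that for every $i<r$,
$$f(n)\ge CD_{i+1}\implies V(n)\ge q_i+2\varepsilon.$$

*Proof.* We may assume $D_{i+1}<\infty$. Let $c$ be the cluster containing $A=A_{i+1}$, let $j$ be its best arm, and write $\beta=\beta_c$. Put
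$$W(n,v)=\sum_{k\in A}t_k(n)I^+(\hat\mu_k(n),v-\beta).$$
We have $\mu_j>q_i$, and $\mu_k>q_i-\beta$ for $k\in c\setminus A$. So for small $\varepsilon$ and all $v\le q_i+2\varepsilon$,
$$G_j(n,v)\le W(n,v)+K\lambda H.\tag{14}$$

Assume that, for some $v<q_i+2\varepsilon$ and $F\ge D_{i+1}$, we have $V(n)\ge v$ whenever $f(n)\ge F$. This is trivially true for $v=0$ and $F=D_{i+1}$. We show that $v$ can be raised by a fixed amount, at the cost of multiplying $F$ by a constant.

Fix $n$, and list the arms of $A$ in the order of their last pulls before round $n$. Let $W_k$ be the term of arm $k$ in $W(n,v)$. Let $b_k$ be $f(n)$ minus the terms of the arms listed before $k$. If the last pull of $k$ was in round $n'$, one of three cases applies.

- If $n'\le K$ or $f(n')<F$, then $t_k(n)\le(2+\Lambda)F$. So $W_k\le E$, where $E=\lambda(2+\Lambda)F$.
- If $\hat\mu_k(n')\ge v$, then the term was zero before the last sample. So $W_k\le\lambda$.
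- Otherwise $G_k(n',v)\le f(n')\le f(n)$ by (3). The arms listed earlier have the same statistics at $n'$ as at $n$. Hence $t_k(n')I^+(\hat\mu_k(n'),v)\le b_k$, and (2) gives $W_k\le(1-\beta)b_k+\lambda$.

In every case,
$$b_k-W_k\ge\min(b_k,\beta b_k)-E.$$
The map $b\mapsto\min(b,\beta b)$ is increasing and 1-Lipschitz. Iterating along the list gives
$$W(n,v)\le(1-\beta^K)f(n)+KE.$$

Set $\sigma=\beta^K/(2K\lambda\Lambda)$ and $v'=\min(v+\sigma,q_i+2\varepsilon)$. Every $k\in A$ has $t_k(n)\le F+\Lambda f(n)$, so the Lipschitz bound gives
$$W(n,v')\le W(n,v)+\beta^Kf(n)/2+F.$$
By (14), $G_j(n,v')\le(1-\beta^K/2)f(n)+C_1F$ for a constant $C_1\ge1$. Hence $V(n)\ge v'$ whenever $f(n)\ge2C_1\beta^{-K}F$. At most $\lceil1/\sigma\rceil$ such steps reach $q_i+2\varepsilon$. ∎

Since $H\le D_{i+1}$ and $f(N)=o(N)$, (13) and Lemma 2 show that, for large $N$,
$$\{D_i>N+1\}\subseteq\{D_{i+1}>f(N)/C\}\qquad(i<r).\tag{15}$$

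**The bottom level.** It remains to bound the tail of $D_r$. Let $\bar X_{k,t}$ be the average of the first $t$ rewards of arm $k$, and set
$$Z_k=\sup_{t\ge1}\,tI^+(\bar X_{k,t},\mu_k-\varepsilon).$$
We bound $Z_k$ by a standard device (see Lattimore and Szepesvári, 2020, Chapter 10). For $x\le\mu_k-\varepsilon$, (1) gives
$$I(x,\mu_k)\ge I(x,\mu_k-\varepsilon)+I(\mu_k-\varepsilon,\mu_k).$$
Chernoff's bound and a sum over $t$ yield
$$\mathbb P(Z_k>x)\le e^{-x}\sum_{t\ge1}e^{-tI(\mu_k-\varepsilon,\mu_k)}=O(e^{-x}).\tag{16}$$
The $Z_k$ are independent. Taking exponential moments of any order below 1 gives $\mathbb P(\sum_kZ_k\ge x)\le e^{-(1-o(1))x}$.

Suppose (13) holds with $i=r$, and call the pulled arm $k^\circ$. Put $v=q_r+2\varepsilon$ and $y_k=Z_k/\ell(\mu_k-\varepsilon)$. Fix $c\in\mathcal P$, and let $J$ be its set of arms with mean above $q_r$.

Since $c$ has no blocker at $q_r$, for small $\varepsilon$ we have $v-\beta_c\le\mu_k-\varepsilon$ on $c$, and $v\le\mu_j-\varepsilon$ on $J$. In particular, $k^\circ$ contributes nothing to $G_j(n,v)$ for $j\in J$. By (2) and (3),
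$$\ell(v)y_j+\ell(v-\beta_c)\sum_{k\in c\setminus\{j,k^\circ\}}y_k\ge f(N)\qquad(j\in J).$$

Let $y=\min_{j\in J}y_j$, and write $y_k=y\mathbf 1_{k\in J}+x_k$ with $x_k\ge0$. The inequality for a minimizing $j$ becomes
$$\big(\ell(v)+(m_c-1)\ell(v-\beta_c)\big)\,y+\ell(v-\beta_c)\sum_{k\in c\setminus\{k^\circ\}}x_k\ge f(N).$$

Every arm of $c\setminus\{k^\circ\}$ has mean at least $\mu_c^-$. This needs checking only if $r\ge1$ and $q_r$ is the smallest mean of $c$. In that case $A_r$ consists of that one arm, which must be $k^\circ$. Therefore
$$\sum_{k\in c}Z_k\ge y\sum_{j\in J}\ell(\mu_j-\varepsilon)+\ell(\mu_c^--\varepsilon)\sum_{k\in c\setminus\{k^\circ\}}x_k.$$

Compare the coefficients in the last two displays. As $\varepsilon\downarrow0$, their ratios tend to $\kappa_c'$ and $\kappa_c''$. Summing over $\mathcal P$ gives $\sum_kZ_k\ge(\kappa-\delta/3)f(N)$ for small $\varepsilon$. Adding the exponentially small probability that $H>N$, we obtain
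$$\mathbb P(D_r>N+1)\le e^{-(\kappa-\delta/2)f(N)}\quad\text{for large }N.$$
Applying (15) $r$ times and using $f_j(Cx)\sim f_j(x)$ proves Theorem 2. ∎

*Proof of the Corollary.* For the standard threshold, $f_j(T)\sim\log_jT$. Theorem 2 shows that $D$ is almost surely finite, which gives the almost sure bound.

If $r=0$, then $\kappa>1$ gives $\mathbb ED<\infty$ for small $\delta$, so $R(T)=O(\log T)$. If $r\ge1$, use
$$R(T)\le K\sqrt T+K\Lambda f(T+1)+T\,\mathbb P(D>\sqrt T)$$
together with $f_{r+1}(\sqrt T)\sim\log_{r+1}T$. The lower bounds are Theorem 1. ∎

### A.5 Proof of Theorem 3

Write $F=f(T)$. Lemma 2, (13) and the counting bound remain valid for this constant threshold. If $V(n)\ge q_0+2\varepsilon$ in every round, the realized regret is at most $K(H+\Lambda F)$. This quantity has expectation $O(\log T)$. It therefore suffices to bound the probability that the condition on $V$ fails.

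(a) The best arm $j$ of any cluster in $\mathcal P$ satisfies $G_j(n,q_r+2\varepsilon)\le K\lambda H$. Suppose that $(H+1)\max(C,K\lambda)\le F$, with $C$ from Lemma 2.

Then $V(n)\ge q_r+2\varepsilon$ in every round, and (13) with $N=H$ gives $D_r\le H+1$. Applying Lemma 2 and (13) alternately, we find $V(n)\ge q_0+2\varepsilon$ in every round. Since $H$ has an exponential tail, the supposition fails with probability $O(T^{-\rho})$ for some $\rho\in(0,1)$.

(b) Let $j,o,b$ be the arms in decreasing order of mean, and write $\beta=\beta_{c^*}$. By (16), with probability $1-O(1/T)$ we have $Z_j\le F$ and $Z_o\le F$. The second inequality gives $V(n)\ge q_0-\varepsilon$ in every round.

By (3), every pull of $b$ after its first then satisfies $t_bI^+(\hat\mu_b,q_0-\varepsilon)\le F$. Apply (2) at the last such pull, and allow $\lambda$ for the final sample. Applying (2) to arm $j$ as well, we obtain
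$$G_j(n,q_0+2\varepsilon)\le\frac{\ell(q_0+2\varepsilon)}{\ell(\mu^*-\varepsilon)}F+(1-\beta+3\varepsilon)F+\lambda.$$
Since $\ell(q_0)/\ell(\mu^*)<\beta$, the right side is at most $F$ for small $\varepsilon$ and large $T$. Thus $V(n)\ge q_0+2\varepsilon$ in every round, with probability $1-O(1/T)$. ∎
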